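\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ON}{\mathcal{ON}}
\newcommand{\SON}{\mathcal{SON}}
\newcommand{\CON}{\mathcal{CON}}
\newcommand{\PCON}{\mathcal{PCON}}

\title[One tensor for four notions of orthogonality]{A single real tensor shows that optimal orthogonal approximations cannot always be chosen symmetric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mickelin and Karaman showed that, under each of four notions of tensor orthogonality, a symmetric tensor can fail to have a symmetric optimal low-rank approximation. Their argument uses several tensors and numerical solutions of semidefinite programs. We give a short proof in which one real $3\times3\times3$ tensor settles all four notions at rank two. It consists of a contraction argument and an estimate for the polynomial $15x-21x^3$ on $[0,1]$. As supplements, we extend the example to real $n\times n\times n$ tensors and every rank $1<r<n$, and we verify the three original examples by hand.
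\end{abstract}

\maketitle

\section{Introduction}
Let $T$ be a symmetric tensor of order $d$. An optimal orthogonal rank-$r$ approximation of $T$ is a tensor $Y$ that minimizes the Frobenius norm
\begin{equation}\label{eq:problem}
\|T-Y\|, \qquad Y=\sum_{k=1}^r \sigma_k\, v_{k1}\otimes\dots\otimes v_{kd},
\end{equation}
subject to an orthogonality condition on the $r$ terms. Four such conditions are in common use: ordinary, strong, complete and partial orthogonality. For real matrices, the spectral theorem provides a symmetric minimizer. For $r=1$, a theorem of Banach \cite{banach} provides one in every order. Mickelin and Karaman \cite{MK} showed that for $r>1$, none of the four conditions guarantees a symmetric minimizer.

A proof of their theorem must bound the error of \emph{every} symmetric candidate, which is a nonconvex problem over orthonormal frames. In this article we choose $T$ invariant under rotations about an axis. Only one coordinate of each frame vector then matters, and the bound follows from the graph of a cubic in one variable.

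\subsection{Related work}
Ordinary, strong and complete orthogonality are defined by Kolda \cite{kolda}; for partial orthogonality we follow \cite{MK}. The theorem of \cite{MK} rests on three examples. Theorem~4.7 there treats complete orthogonality at rank three, using a real tensor of order three. Theorem~4.13 treats the other notions at rank two, using a real tensor of order four. In both proofs, the symmetric optimum is computed numerically by a semidefinite relaxation. Theorem~4.12 gives a further example for strong orthogonality, over $\R$ and $\CC$, and depends on a classification by cases of the symmetric, strongly orthogonal tensors of rank three.

The example for complete orthogonality appears earlier in work of Li, Usevich and Comon \cite[Example~5.5]{LUC}. They derive it from an inequality for a sextic polynomial on the rotation group \cite[Lemma~5.4]{LUC}, which they prove in an appendix. Their example has $r=n=3$, and they ask about the intermediate ranks $1<r<n$ \cite[Remark~5.6]{LUC}.

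Our tensor is obtained by changing one entry in a multiple of the tensor of the Chebyshev cubic $x_1^3-3x_1(x_2^2+\dots+x_n^2)$. Agrachev, Kozhasov and Uschmajew \cite{AKU} studied that tensor, and observed that each of its nonzero entries gives an optimal rank-one approximation. For $n=2$, its nonsymmetric optimal rank-one approximations were described by Friedland \cite{friedland}, who also perturbs the same entry in his proof of Banach's theorem.

\subsection{Contributions}
Our main contribution is the proof of Theorem~\ref{thm:main}. It shows that a completely orthogonal rank-two tensor, which satisfies the strongest of the four conditions, can beat every symmetric rank-two tensor satisfying the weakest. One comparison therefore covers all four notions. The proof needs no numerical optimization, no parametrization of orthogonal matrices and no structure theory beyond Lemma~\ref{lem:structure}. To our knowledge, it also gives the first counterexample for complete orthogonality at rank two.

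Two supplements follow, neither of which is needed for the main theorem. The first extends it to real tensors of order three and all ranks $1<r<n$, which answers the question from \cite{LUC} in the negative. The second gives short exact proofs for the three specific tensors of \cite{MK}, including the complex case. None of our proofs relies on a cited result.

Sections~\ref{sec:notation} and~\ref{sec:aux} fix notation and recall the projection formula. Section~\ref{sec:results} contains the statements and proofs.

\section{Notation and definitions}\label{sec:notation}
The field $\F$ is $\R$ or $\CC$, and $e_1,\dots,e_n$ is the standard basis of $\F^n$. The space $(\F^n)^{\otimes d}$ carries the Frobenius inner product, which is Hermitian when $\F=\CC$. Its $d$ factors are called \emph{modes}, and $S^d(\F^n)$ is the subspace of \emph{symmetric} tensors, those invariant under permutations of the modes.

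A \emph{fibre} in mode $j$ is a vector obtained from a tensor by fixing all indices but the $j$th. For a subspace $E\subseteq\F^n$, a tensor lies in $E^{\otimes d}$ exactly when all its fibres lie in $E$. A symmetric tensor has the same fibres in every mode. In particular, the factors of a nonzero symmetric rank-one tensor are parallel.

Let $P\subseteq\{1,\dots,d\}$ be nonempty. Two nonzero tensors $x_1\otimes\dots\otimes x_d$ and $y_1\otimes\dots\otimes y_d$ are
\begin{itemize}
\item \emph{orthogonal} if $x_j\perp y_j$ for some $j$;
\item \emph{strongly orthogonal} if, in addition, $x_j$ and $y_j$ are orthogonal or parallel for every $j$;
\item \emph{completely orthogonal} if $x_j\perp y_j$ for every $j$;
\item \emph{$P$-partially orthogonal} if $x_j\perp y_j$ for every $j\in P$.
\end{itemize}
The sums of at most $r$ rank-one tensors that are pairwise orthogonal in these senses form the sets $\ON_r$, $\SON_r$, $\CON_r$ and $\PCON_{r,P}$, respectively. If $\mathcal{A}_r$ is any of these sets, then
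\begin{equation}\label{eq:sandwich}
\CON_r\subseteq\mathcal{A}_r\subseteq\ON_r .
\end{equation}

\section{Orthogonal tensor approximations}\label{sec:aux}
For a fixed tensor $T$, define the \emph{gain} of an approximation $Y$ by
\[
g(Y)=\|T\|^2-\|T-Y\|^2 .
\]
The optimal approximations of $T$ in $\mathcal{A}_r$ are the maximizers of $g$ on $\mathcal{A}_r$. For orthonormal tensors $U_1,\dots,U_r$, Pythagoras' theorem gives
\begin{equation}\label{eq:gain}
g\Bigl(\sum_{k=1}^r\sigma_kU_k\Bigr)\le\sum_{k=1}^r\abs{\langle T,U_k\rangle}^2,
\end{equation}
with equality when $\sigma_k=\langle T,U_k\rangle$ for all $k$. This is the usual reformulation of \eqref{eq:problem}; see \cite{chensaad}. In each example below, we exhibit an element of $\mathcal{A}_r$ whose gain is strictly larger than that of every symmetric element.

\section{Symmetric approximations to symmetric tensors}\label{sec:results}
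Table~\ref{tab:summary} lists the counterexamples of this section. The whole proof of the main theorem is in Sections~\ref{sec:structure} and~\ref{sec:main}. Throughout, we exclude every approximation that is symmetric as a tensor, whether or not its individual terms are symmetric.

\begin{table}[ht]
\caption{Cases in which no optimal approximation is symmetric.}\label{tab:summary}
{\footnotesize
\begin{tabular}{c|c|c|c}
\textbf{Orthogonality} & \textbf{Field} & \textbf{Parameters} & \textbf{Result}\\ \hline
all four notions & $\R$ & $d=3$, $r=2$, $n\ge3$ & Thm.~\ref{thm:main}\\
all four notions & $\R$ & $d=3$, $1<r<n$ & Thm.~\ref{thm:ranks}\\ \hline
complete & $\R$ & $d=3$, $r=n=3$ & Prop.~\ref{prop:con}\\
ordinary, strong, partial with $\abs{P}\le3$ & $\R,\CC$ & $d=4$, $r=n=2$ & Prop.~\ref{prop:on}\\
strong & $\R,\CC$ & $d=3$, $r=3$, $n=2$ & Prop.~\ref{prop:son}
\end{tabular}}
\end{table}

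\subsection{Symmetric tensors with orthogonal terms}\label{sec:structure}
The following lemma is a standard contraction argument. Its conclusions for $r=2$ and for $\CON_r$ also appear in \cite[Section~4.1]{MK}.

\begin{lemma}\label{lem:structure}
Let $d\ge3$ and $r\le n$, and let $Y\in\ON_r\cap S^d(\F^n)$. Then at least one of the following holds:
\begin{enumerate}
\item[(i)] $Y=\sum_{k=1}^r\sigma_kv_k^{\otimes d}$ with $v_1,\dots,v_r$ orthonormal;
\item[(ii)] $Y\in E^{\otimes d}$ for a subspace $E$ of dimension less than $r$.
\end{enumerate}
If $r=2$ or $Y\in\CON_r$, then \textup{(i)} holds.
\end{lemma}

\begin{proof}
Write $Y=\sum_k v_{k1}\otimes\dots\otimes v_{kd}$ with at most $r$ nonzero, pairwise orthogonal terms. Since (i) allows zero coefficients, a shorter sum of that form suffices.

Suppose that the factors in some mode are linearly dependent. Their span $E$ contains the fibres of $Y$ in that mode, hence in all modes, so (ii) holds. For $r=2$ this gives $Y=\sigma v^{\otimes d}$, which is of the form (i). For a completely orthogonal decomposition this case cannot occur.

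Otherwise, fix $k$ and $j$, and apply in mode $j$ a linear functional that is $1$ on $v_{kj}$ and $0$ on each $v_{k'j}$ with $k'\ne k$. The result $\bigotimes_{i\neq j}v_{ki}$ is symmetric, so its factors are parallel. As $j$ is arbitrary and $d\ge3$, the $k$th term is a multiple of $v_k^{\otimes d}$ for a unit vector $v_k$. Orthogonality of the terms makes the $v_k$ orthonormal.
\end{proof}

\subsection{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
For $n\ge3$, the tensor $T_n\in S^3(\R^n)$ given by
\[
T_n=-6\,e_1^{\otimes3}+5\sum_{i=2}^n\bigl(e_1\otimes e_i\otimes e_i+e_i\otimes e_1\otimes e_i+e_i\otimes e_i\otimes e_1\bigr)
\]
has no symmetric optimal approximation over $\R$ in $\ON_2$, in $\SON_2$, in $\CON_2$, or in $\PCON_{2,P}$ for any nonempty $P\subseteq\{1,2,3\}$.
\end{theorem}

\begin{proof}
Keeping two entries of $T_n$ gives the completely orthogonal tensor
\begin{equation}\label{eq:X}
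X=5\,e_1\otimes e_2\otimes e_2+5\,e_3\otimes e_1\otimes e_3,\qquad g(X)=50.
\end{equation}
By \eqref{eq:sandwich}, it suffices to prove that
\begin{equation}\label{eq:goal}
g(Y)<50\quad\text{for every symmetric } Y\in\ON_2 .
\end{equation}

Lemma~\ref{lem:structure} gives $Y=\sigma v^{\otimes3}+\tau w^{\otimes3}$ with $v,w$ orthonormal. Let $x$ and $y$ be the first coordinates of $v$ and $w$. After changing signs we have $x,y\ge0$, and Bessel's inequality gives $x^2+y^2\le1$. Since
\[
\langle T_n,v^{\otimes3}\rangle=-6x^3+15x(1-x^2)=15x-21x^3=:q(x),
\]
Equation~\eqref{eq:gain} yields $g(Y)\le q(x)^2+q(y)^2$.

On $[0,1]$, the cubic $q$ increases from $0$ to $q(\sqrt{5/21})=\sqrt{500/21}<5$ and then decreases to $-6$. We are therefore done unless one of the two values, say $q(x)$, is at most $-5$. In that case $21x^2-15\ge5/x\ge5$, so $y^2\le1-x^2\le1/21$. Hence $0\le q(y)\le15y$, and
\[
q(x)^2+q(y)^2\le36+\frac{225}{21}<50. \qedhere
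\]
\end{proof}

The values $d=3$ and $r=2$ are the smallest possible, by the spectral theorem and Banach's theorem. For complete orthogonality, so is $n=3$, because a symmetric optimizer always exists when $n=2$ \cite[Theorem~4.8]{MK}. The proof of \eqref{eq:goal} is valid for $n=2$ as well. Replacing $X$ by $5\,e_1\otimes e_2\otimes e_2+5\,e_2\otimes e_1\otimes e_2$, with its modes permuted if necessary, shows that $T_2$ is a counterexample for $\ON_2$, $\SON_2$ and $\PCON_{2,P}$ with $\abs{P}\le2$.

\subsection{Approximations of higher rank}\label{sec:ranks}
To raise the rank, we append large diagonal entries. These use up all but two terms of any good approximation.

\begin{theorem}\label{thm:ranks}
For all integers $1<r<n$, there is a tensor in $S^3(\R^n)$ with no symmetric optimal approximation over $\R$ in any of $\ON_r$, $\SON_r$, $\CON_r$ and $\PCON_{r,P}$.
\end{theorem}

\begin{proof}
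Put $m=n-r+2\ge3$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto $\R^m=\operatorname{span}(e_1,\dots,e_m)$, and let $D=\sum_{i=m+1}^ne_i^{\otimes3}$. We show that $T_m+MD$ works for all large $M$. With $X$ as in \eqref{eq:X}, its approximation $X+MD\in\CON_r$ has error $\|T_m-X\|$.

If the claim fails, then along a sequence $M\to\infty$ there are symmetric $Y_M\in\ON_r$ with $\|T_m+MD-Y_M\|\le\|T_m-X\|$. We pass to subsequences freely. The bounded sequence $Y_M-MD$ may be assumed to converge. Thus $Y_M/M\to D$, and since $(\Pi\otimes I\otimes I)D=0$, the limits
\[
W=\lim\,(\Pi\otimes I\otimes I)Y_M,\qquad Z=\lim\,\Pi^{\otimes3}Y_M=(I\otimes\Pi\otimes\Pi)W
\]
exist. We have $Z\in S^3(\R^m)$ and $\|T_m-Z\|\le\|T_m-X\|$. We will show that $Z\in\ON_2$, contradicting \eqref{eq:goal}. We may assume that the same case of Lemma~\ref{lem:structure} holds for every $Y_M$.

In case (i), write $Y_M=\sum_k\sigma_kv_k^{\otimes3}$, where the frames $(v_k)$ depend on $M$ and converge to an orthonormal frame $(u_k)$. Then $D=\sum_k\tau_ku_k^{\otimes3}$ with $\tau_k=\lim\sigma_k/M$. Comparing the spans of the fibres shows that the $u_k$ with $\tau_k\neq0$ form a basis of $\ker\Pi$. Number them $u_3,\dots,u_r$, so that $u_1,u_2\in\R^m$. Now
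\[
\sum_k\sigma_k^2\|\Pi v_k\|^2=\|(\Pi\otimes I\otimes I)Y_M\|^2
\]
is bounded. For $k\ge3$ we have $\Pi v_k\to0$, so $\sigma_k(\Pi v_k)^{\otimes3}\to0$. For $k\le2$ we have $\Pi v_k\to u_k$, so $\sigma_k$ is bounded. Hence $Z$ is a linear combination of $u_1^{\otimes3}$ and $u_2^{\otimes3}$.

In case (ii), $Y_M\in E_M^{\otimes3}$ for subspaces $E_M$ of dimension $r-1$, which we may assume converge to a subspace $E$. Then $D\in E^{\otimes3}$, so $E$ contains $\ker\Pi$ and $L=\Pi E$ is a line. From $W\in\R^m\otimes E\otimes E$ we get $Z\in\R^m\otimes L\otimes L$, so $Z$ has rank at most one.
\end{proof}

\subsection{The examples of Mickelin and Karaman}\label{sec:examples}
We finally recover Theorems~4.7, 4.13 and~4.12 of \cite{MK}, in that order. The tensors and the nonsymmetric competitors come from that paper; our contribution is the estimates for the symmetric candidates. The first example is stated after a rescaling and an orthogonal change of basis.

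\begin{proposition}\label{prop:con}
Let $T=\sum_\pi e_{\pi(1)}\otimes e_{\pi(2)}\otimes e_{\pi(3)}\in S^3(\R^3)$, where $\pi$ runs over the permutations of $\{1,2,3\}$. Over $\R$, no optimal approximation of $T$ in $\CON_3$ is symmetric.
\end{proposition}

\begin{proof}
The three terms with $\pi$ even are completely orthogonal, and their sum has gain $3$. A symmetric $Y\in\CON_3$ is diagonal in some orthonormal basis, by Lemma~\ref{lem:structure}. Let $t_{ijk}$ be the entries of $T$ in that basis. Contracting $T$ with any vector gives a matrix with zero diagonal in the standard basis, and so with zero trace. Thus $t_{iii}=-\sum_{j\ne i}t_{ijj}$, which implies $\sum_{j\neq i}t_{ijj}^2\ge\frac12t_{iii}^2$. Each $t_{ijj}$ with $j\ne i$ occurs in three positions, so
\[
6=\|T\|^2\ge\sum_i\Bigl(t_{iii}^2+3\sum_{j\ne i}t_{ijj}^2\Bigr)\ge\frac52\sum_it_{iii}^2\ge\frac52\,g(Y).
\]
Hence $g(Y)\le12/5<3$.
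\end{proof}

In the remaining examples, $u_\pm=(e_1\pm e_2)/\sqrt2$. We also use the following fact: if $v=(x,y)$ and $w$ are orthonormal in $\F^2$, then the coordinates of $w$ have moduli $\abs{y}$ and $\abs{x}$.

\begin{proposition}\label{prop:on}
Let $T\in S^4(\F^2)$ be the sum of the four distinct mode permutations of $e_1\otimes e_1\otimes e_1\otimes e_2$. No optimal approximation of $T$ in $\ON_2$, in $\SON_2$, or in $\PCON_{2,P}$ with $1\le\abs{P}\le3$ is symmetric.
\end{proposition}

\begin{proof}
The two tensors $e_1\otimes u_\pm^{\otimes3}$ are strongly orthogonal, and are $P$-partially orthogonal after a permutation of the modes. Their inner products with $T$ are $\pm3/\sqrt8$, which gives an approximation with gain $9/4$. For symmetric $Y\in\ON_2$, Lemma~\ref{lem:structure} and \eqref{eq:gain} give a unit vector $(x,y)$ such that, with $p=2\abs{xy}^2$,
\[
g(Y)\le\abs{4x^3y}^2+\abs{4xy^3}^2=8p(1-p)\le2. \qedhere
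\]
\end{proof}

The restriction on $P$ is implicit in \cite{MK}. It is necessary, since $\abs{P}=4$ means complete orthogonality with $n=2$.

\begin{proposition}\label{prop:son}
Let $T\in S^3(\F^2)$ be given by
\[
T=e_1\otimes e_1\otimes e_2+e_1\otimes e_2\otimes e_1+e_2\otimes e_1\otimes e_1+2\,e_2^{\otimes3}.
\]
No optimal approximation of $T$ in $\SON_3$ is symmetric.
\end{proposition}

\begin{proof}
Contracting $T$ twice with $u_\pm$ gives $c_\pm=(\pm1,\frac32)$. Therefore $u_+\otimes u_+\otimes c_++u_-\otimes u_-\otimes c_-$ has gain $\|c_+\|^2+\|c_-\|^2=13/2$. Splitting $c_+$ into its components parallel and orthogonal to $c_-$ shows that this tensor lies in $\SON_3$.

Let $Y\in\SON_3$ be symmetric. For a unit vector $v=(x,y)$ and $s=\abs{y}^2$, we have $\abs{\langle T,v^{\otimes3}\rangle}=\abs{3x^2y+2y^3}\le\sqrt s\,(3-s)$. If $Y\in\ON_2$, then Lemma~\ref{lem:structure} and \eqref{eq:gain} give, for some $s\in[0,1]$,
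\[
g(Y)\le s(3-s)^2+(1-s)(2+s)^2=4+9s(1-s)\le\tfrac{25}4<\tfrac{13}2 .
\]

Suppose now that $Y\notin\ON_2$. Each of the three pairs of terms is then orthogonal in at least two modes. Indeed, a pair orthogonal in only one mode would add up to a rank-one tensor orthogonal to the third term. Since $n=2$, at most two pairs are orthogonal in any one mode. Both counts must therefore be equalities, which means that
\[
Y=\alpha\,b_1\otimes a_2\otimes a_3+\beta\,a_1\otimes b_2\otimes a_3+\gamma\,a_1\otimes a_2\otimes b_3
\]
with orthonormal bases $(a_j,b_j)$ and $\alpha\beta\gamma\ne0$. Applying a linear functional $\varphi$ in the first mode gives a matrix with determinant $-\beta\gamma\,\varphi(a_1)^2$ in these bases. In the same way, applying $\varphi$ in mode $j$ gives a singular matrix exactly when $\varphi(a_j)=0$. By symmetry of $Y$, the $a_j$ are parallel to one unit vector $a=(t,y)$, where we may take $t\in[0,1]$. The $b_j$ are then parallel to $b=(-\overline y,t)$, and
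\[
\abs{\langle T,a\otimes a\otimes b\rangle}=t\,\bigl|t^2-2\abs{y}^2+2y^2\bigr|
\le t\bigl(\abs{3t^2-2}+2-2t^2\bigr)=\max(t^3,\,4t-5t^3).
\]
On $[0,1]$ the last expression is at most $16/\sqrt{135}<\sqrt2$. By \eqref{eq:gain}, it follows that $g(Y)\le3\abs{\langle T,a\otimes a\otimes b\rangle}^2<6<13/2$.
\end{proof}

\section{Conclusions}
The failure of Banach's theorem for orthogonal approximations can be seen on one real $3\times3\times3$ tensor, at rank two and under all four notions of orthogonality at once. Rotational invariance reduces the proof to an estimate for a cubic on an interval. For real tensors of order three, the failure persists at every rank $1<r<n$. Like those of \cite{MK}, our counterexamples for complete orthogonality are over $\R$, and we make no claim about that notion over $\CC$.

\begin{thebibliography}{9}

\bibitem{AKU}
A.~Agrachev, K.~Kozhasov, and A.~Uschmajew, \emph{Chebyshev polynomials and best rank-one approximation ratio}, SIAM J. Matrix Anal. Appl. \textbf{41} (2020), no.~1, 308--331.

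\bibitem{banach}
S.~Banach, \emph{\"Uber homogene Polynome in $(L^2)$}, Studia Math. \textbf{7} (1938), 36--44.

\bibitem{chensaad}
J.~Chen and Y.~Saad, \emph{On the tensor SVD and the optimal low rank orthogonal approximation of tensors}, SIAM J. Matrix Anal. Appl. \textbf{30} (2009), no.~4, 1709--1734.

\bibitem{friedland}
S.~Friedland, \emph{Best rank one approximation of real symmetric tensors can be chosen symmetric}, Front. Math. China \textbf{8} (2013), no.~1, 19--40.

\bibitem{kolda}
T.~G. Kolda, \emph{Orthogonal tensor decompositions}, SIAM J. Matrix Anal. Appl. \textbf{23} (2001), no.~1, 243--255.

\bibitem{LUC}
J.~Li, K.~Usevich, and P.~Comon, \emph{On approximate diagonalization of third order symmetric tensors by orthogonal transformations}, Linear Algebra Appl. \textbf{576} (2019), 324--351. Numbering as in arXiv:1804.01358.

\bibitem{MK}
O.~Mickelin and S.~Karaman, \emph{Optimal orthogonal approximations to symmetric tensors cannot always be chosen symmetric}, arXiv:1906.06407 (2019).

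\end{thebibliography}

\end{document}
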